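\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\Pclass}{$\mathcal{P}$}
\newcommand{\Cany}{C_{\textsc{any}}}
\newcommand{\Clevel}{C_{\textsc{level}}}
\newcommand{\Cflip}{C_{\textsc{flip}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\title{On the Tractability of Unweighted Plurality and Veto Bribery with Acyclic CP-Nets: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dorn and Kr\"uger proved that bribery with arbitrary nonnegative flip costs is solvable in polynomial time when unweighted voters hold acyclic CP-nets over binary issues. Their result covers one-step plurality, one-step veto and, if all voters order the issues alike, one-step $k$-approval with $k$ a power of two. We give a shorter proof. One pigeonhole argument on partial assignments replaces their enumeration theorem for subset sums and their analysis of two flow networks, and leaves only a textbook transportation problem. The same argument handles unique winners and negative bribery.
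\end{abstract}

\section{Introduction}

This note revisits a theorem of Dorn and Kr\"uger~\cite{DK} on elections in which $n$ voters decide $m$ binary issues. Each voter describes his preferences by a CP-net~\cite{BBDHP}, a list of statements such as ``if we eat fish, then I prefer white wine to red''. A briber pays to have some of these statements flipped, and wants a given outcome~$p$ to win without overspending his budget.

The complexity of bribery was first studied by Faliszewski, Hemaspaandra, and Hemaspaandra~\cite{FHH}. Faliszewski~\cite{Fal} allowed prices to depend on the requested change, and solved the unweighted problem for plurality and veto by fixing the final score of~$p$ and computing a minimum cost flow. His method needs the candidates to be listed, whereas here there are $2^m$ of them. Mattei, Pini, Rossi, and Venable~\cite{MPRV}, who introduced bribery in CP-nets, observed that for plurality only $p$ and the $n$ cheapest candidates of each voter matter. They obtained polynomial algorithms for several cost schemes, but left open the scheme $\Cany$ of arbitrary flip costs and part of the scheme $\Clevel$. Dorn and Kr\"uger settled these cases for plurality, veto, and a special case of $k$-approval.\footnote{See Theorems 3 and 7 and Corollaries 4, 6, and 8 of~\cite{DK}. We use the numbering of the arXiv version.} The destructive version of the problem was later treated by Dorn, Kr\"uger, and Scharpfenecker~\cite{DKS}.

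The proof in~\cite{DK} has three parts. The first shows that the $K$ smallest subset sums of a set of numbers can be enumerated efficiently, which refines a procedure of Lawler~\cite{Law}. The second builds a flow network for plurality on the enumerated candidates, and uses augmenting paths to reroute voters who were bribed to other candidates. The third treats veto by a case distinction and another network.

We keep the plan of making shortlists and then assigning voters to candidates, but justify it differently. We go through a voter's issues one at a time and keep $n+1$ cheapest partial assignments. If his vote extends a partial assignment that is discarded, then one of the kept ones is used neither by~$p$ nor by any other voter. He can switch to that one at no extra cost, and $p$ still wins. This is Lemma~\ref{lem:short}, and it holds for plurality and veto alike. We never need to show that the shortlists contain the cheapest candidates, and no flow is rerouted.

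The ingredients have earlier sources. The pigeonhole idea, applied to complete candidates, is due to Mattei \textit{et al.}, and fixing the score of~$p$ is due to Faliszewski. Extending and truncating a list is the familiar beam search (see, e.g.,~\cite{MVC}), and the subset algorithm of~\cite{DK} also has this form. Our contribution is to apply the pigeonhole principle to partial assignments at the moment they are discarded, so that the three parts become one argument.

Section~\ref{sec:prel} fixes the model and states the one standard result that we use. Section~\ref{sec:main} contains the proofs, and Section~\ref{sec:disc} compares them with the earlier ones.

\section{Preliminaries}\label{sec:prel}

The model is that of~\cite{MPRV,DK}. There are $n\ge1$ unweighted voters and $m\ge1$ binary issues. A \emph{candidate} assigns a value to every issue.

\subsection{CP-nets}

A \emph{CP-net} consists of an acyclic directed graph on the issues and, for every issue~$X$ and every assignment to the parents of~$X$, a \emph{cp-statement} saying which value of $X$ is then preferred. All statements are listed in the input. An issue is \emph{independent} if it has no parents and \emph{dependent} otherwise.

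Each voter has a CP-net and an order of the issues in which parents precede their children. A \emph{$t$-prefix} of this voter is an assignment to his first $t$ issues, so that his $m$-prefixes are the candidates. For each of its $t$ issues, a prefix determines the values of the parents and thereby \emph{selects} one cp-statement, which it either obeys or \emph{violates}.

The voter ranks the candidates as follows. For each issue in his order, write $0$ if the candidate obeys the selected statement and $1$ if it violates it, and sort the resulting words lexicographically. His \emph{top} candidate is thus the unique one that violates no statement. The profile is \emph{$\mathcal{O}$-legal} if all voters use the same order $\mathcal{O}$ of the issues.

\subsection{Voting}

We consider three one-step rules.
\begin{itemize}
\item Plurality ($OP$): each voter gives a point to his top candidate, and the candidates with the most points win.
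\item Veto ($OV$): each voter vetoes his last candidate, and the candidates with the fewest vetoes win.
\item $OK^*$: the profile is $\mathcal{O}$-legal and $k\le 2^m$ is a power of two. Each voter gives a point to each of his first $k$ candidates, and the candidates with the most points win.
\end{itemize}

\subsection{Bribery}

To \emph{flip} a cp-statement is to reverse the preference it expresses. The bribery action $IV$ permits flips for independent issues only, $DV$ for dependent issues only, and $IV+DV$ for all issues.

Under the cost scheme $\Cany$, every cp-statement of every voter has a nonnegative integer cost, given in binary. This includes the case of one cost per voter and issue, which is the form used in the proof in~\cite{DK}. Under $\Cflip$ all costs are~$1$. Under $\Clevel$ a statement for issue $X$ costs $h+1-\mathrm{level}(X)$, where $\mathrm{level}(X)$ is the number of vertices on a longest directed path ending in~$X$ and $h$ is the largest level in the voter's CP-net. In each case voter~$i$ is paid $Q[i]$ times the total cost of his flipped statements.

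\begin{quote}
\textsc{$(D,A,C)$-Bribery}\newline
\textbf{Given:} The voters' CP-nets and orders, costs according to scheme~$C$, a vector $\mathbf{Q}\in\mathbb{N}^n$, a budget $\beta\in\mathbb{N}$, and a candidate~$p$.\newline
\textbf{Question:} Can flips permitted by action $A$, with total payment at most $\beta$, make $p$ one of the winners under rule~$D$?
\end{quote}

In the \emph{unique winner} model, $p$ has to be the only winner. In \emph{negative} bribery~\cite{FHH}, a voter who initially gives no point to~$p$ may not be bribed to give one; for $OV$ this means that a veto against $p$ may not be removed.

Our only external tool is the following form of the transportation problem. It is a minimum cost flow problem, and also a linear program with a totally unimodular matrix.

\begin{theorem}[{see \cite[Chapter 21]{Sch}}]\label{thm:transport}
Given a bipartite graph with integer edge weights, and integer lower and upper bounds for the degree of each vertex, one can find in polynomial time a minimum weight set of edges that meets all the bounds, or decide that no set meets them.
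\end{theorem}

\section{Computational Complexity of One-Step Bribery}\label{sec:main}

\subsection{Results for the unweighted case}

We begin with $OP$ and $OV$ under $\Cany$. A voter's last candidate violates every statement that it selects, so it is the top candidate of the CP-net in which all statements are reversed. For $OV$ we reverse all statements of the input once, keeping their costs. Under both rules, each voter then \emph{names} his top candidate. Let the \emph{score} $s(c)$ be the number of voters who name~$c$. Plurality elects the candidates of largest score, and veto those of smallest score.

Give a statement of voter~$i$ the weight $Q[i]$ times its cost if the bribery action permits flipping it, and the weight $\beta+1$ otherwise. The \emph{price} $\pi_i(u)$ of a prefix $u$ of voter $i$ is the total weight of the statements that $u$ violates. Weights are nonnegative, and any prefix can be completed by obeying the selected statement on each remaining issue. Hence:
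\begin{quote}
$(\ast)$ No candidate extending a prefix $u$ is cheaper than $u$, and one of them has the same price as~$u$.
\end{quote}

To make voter $i$ name a candidate $c$, the briber has to flip the statements that $c$ violates, and flipping exactly these suffices. So the instance is a yes-instance if and only if it has a \emph{solution}: a tuple $(c_1,\dots,c_n)$ of candidates such that $\sum_i\pi_i(c_i)\le\beta$ and $p$ wins when each voter $i$ names~$c_i$.

For each voter $i$ we compute lists of prefixes. The list $L_i^0$ contains only the empty prefix. For $t=1,\dots,m$:
\begin{quote}
Extend each member of $L_i^{t-1}$ by both values of the voter's $t$-th issue. Let $L_i^t$ consist of $n+1$ cheapest of these prefixes, with ties broken arbitrarily, or of all of them if there are fewer.
\end{quote}
This takes polynomial time, and $|L_i^t|=\min\{2^t,n+1\}$. The \emph{shortlist} of voter $i$ is $S_i=L_i^m\cup\{p\}$.

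\begin{example}
Let $n=2$, and let a voter have the following statements for the issues $X,Y,Z$, with weights in brackets:
\[
\begin{array}{lll}
x>\bar x\ [1], & x: y>\bar y\ [5], & y: z>\bar z\ [4],\\
 & \bar x: \bar y>y\ [1],\quad & \bar y: \bar z>z\ [2].
\end{array}
\]
The first round keeps $x$ and $\bar x$. The second keeps $xy$, $\bar x\bar y$, $\bar xy$, at prices $0,1,2$, and discards $x\bar y$, at price $5$. The third keeps $xyz$, $\bar x\bar y\bar z$, $\bar xyz$, again at prices $0,1,2$.
\end{example}

\begin{lemma}\label{lem:short}
For $OP$ and for $OV$, if there is a solution, then there is one with $c_i\in S_i$ for all~$i$.
\end{lemma}

\begin{proof}
Take a solution and a voter $i$ with $c_i\notin S_i$. Let $t$ be the first round in which the $t$-prefix $u$ of $c_i$ is not in $L_i^t$. Then $u$ was generated and discarded, so $L_i^t$ consists of $n+1$ prefixes of price at most $\pi_i(u)$. Each of the $n$ candidates $p$ and $c_j$, $j\ne i$, extends at most one of these prefixes, and $c_i$ extends none. Thus some $u'\in L_i^t$ is extended by none of $p,c_1,\dots,c_n$. By $(\ast)$ there is a candidate $d$ extending $u'$ with
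\[
\pi_i(d)=\pi_i(u')\le\pi_i(u)\le\pi_i(c_i).
\]
By the choice of $u'$, we have $d\ne p$ and $s(d)=0$.

Let voter $i$ name $d$ instead of $c_i$. The total price does not rise, the score of $p$ does not change, and $p$ still wins:
\begin{itemize}
\item Under plurality, we had $s(p)\ge s(c_i)\ge1$. Only the score of $d$ rises, and it rises to~$1$.
\item Under veto, we had $s(p)\le s(d)=0$, so $p$ still has no veto.
\end{itemize}
The prefixes of $d$ are kept in all rounds up to and including $t$. Therefore at most $m$ such replacements bring $c_i$ into $S_i$. They change no other voter's choice, so we can treat the voters one after another.
\end{proof}

\begin{theorem}\label{thm:main}
\textsc{$(D,A,\Cany)$-Bribery} is in \Pclass{} for $D\in\{OP,OV\}$ and $A\in\{IV,DV,IV+DV\}$.
\end{theorem}

\begin{proof}
Let $S=S_1\cup\dots\cup S_n$. Form the bipartite graph between the voters and~$S$ that joins voter $i$ to each $c\in S_i$ by an edge of weight $\pi_i(c)$. A choice of $c_i\in S_i$ for all $i$ is a set of edges in which every voter has degree~$1$. Its weight is the total price, and the degree of $c\in S$ is $s(c)$.

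For such a choice, it suffices to compare $p$ with the members of~$S$. Indeed, a candidate outside $S$ has score $0$. If there is such a candidate, then $|S|\ge\min\{2^m,n+1\}$ gives $|S|>n$, so some member of $S$ has score $0$ as well. Hence $p$ wins if and only if, for some $r\in\{0,\dots,n\}$ and all $c\in S\setminus\{p\}$,
\[
s(c)\le r\le s(p)\quad\text{(plurality)},\qquad\qquad s(p)\le r\le s(c)\quad\text{(veto)}.
\]
For fixed $r$ these are degree bounds. Apply Theorem~\ref{thm:transport} for each $r$, and accept if some edge set of weight at most $\beta$ is found. Such an edge set is a solution, and by Lemma~\ref{lem:short} one is found whenever a solution exists. There are $n+1$ calls, on a graph with at most $n(n+2)$ edges.
\end{proof}

The remaining rule reduces to plurality by an observation of Mattei \textit{et al.}~\cite[Lemma 1]{MPRV}, whose proof we include.

\begin{corollary}\label{cor:all}
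\textsc{$(D,A,C)$-Bribery} is in \Pclass{} for $D\in\{OP,OV,OK^*\}$, $A\in\{IV,DV,IV+DV\}$, and $C\in\{\Cany,\Clevel,\Cflip\}$.
\end{corollary}

\begin{proof}
Writing out the cost of each statement turns $\Clevel$ and $\Cflip$ into $\Cany$. For $OK^*$, let $k=2^j$. A voter's first $k$ candidates are those whose words begin with $m-j$ zeros, that is, those that agree with his top candidate on the first $m-j$ issues of~$\mathcal{O}$. These issues have no parents among the last $j$ issues. Deleting the last $j$ issues from the CP-nets and from~$p$ therefore gives an equivalent instance for $OP$. (If $j=m$, every candidate wins.)
\end{proof}

\begin{corollary}\label{cor:unique}
Corollary~\ref{cor:all} also holds in the unique winner model.
\end{corollary}

\begin{proof}
Under $OK^*$ with $k\ge2$, the candidate $p$ always ties with those that share its first $m-j$ values, so the answer is no. For $OP$ and $OV$, keep $n+2$ prefixes in each round instead of $n+1$.

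Consider a replacement in the proof of Lemma~\ref{lem:short}. Under plurality we now have $s(p)>s(c_i)\ge1$, so $p$ remains the only winner. Under veto we would have $s(p)<s(d)=0$, so no replacement ever occurs.

In the proof of Theorem~\ref{thm:main}, if some candidate lies outside $S$, then $|S|\ge n+2$, so a member of $S\setminus\{p\}$ has score~$0$. It again suffices to compare $p$ with the members of $S$, and we use the bounds $s(c)\le r<s(p)$ for plurality and $s(p)\le r<s(c)$ for veto.
\end{proof}

\subsection{Results for the unweighted negative case}

\begin{corollary}\label{cor:neg}
Corollaries~\ref{cor:all} and~\ref{cor:unique} also hold for negative bribery.
\end{corollary}

\begin{proof}
Negative bribery restricts only the set of voters who name~$p$, and the replacements in Lemma~\ref{lem:short} leave this set unchanged. It remains to impose the restriction on the graph. For plurality, delete the edge to $p$ of each voter who does not initially name~$p$. For veto, keep only the edge to $p$ for each voter who initially names~$p$. The reduction from $OK^*$ to $OP$ preserves which voters give a point to~$p$.
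\end{proof}

\section{Results and discussion}\label{sec:disc}

Table~\ref{tab:compare} shows what takes the place of each part of the earlier proof. The tractability results themselves are those of~\cite{MPRV,DK}, and we do not claim a better running time. One small gain in scope is that the cost of a flip may depend on the values of the parents, as in the example. The price of a candidate is then no longer a subset sum of fixed costs of issues, but property $(\ast)$ still holds.

\begin{table}[ht]
\caption{The steps of the two proofs, for unweighted voters and costs $\Cany$.}\label{tab:compare}
\centering\small
\begin{tabular}{lp{4.6cm}p{3.7cm}}
\toprule
Step & Dorn and Kr\"uger~\cite{DK} & This note\\
\midrule
Shortlists & enumeration theorem for subset sums (Theorem 2) & no separate proof needed\\
They suffice & pigeonhole argument and augmenting paths (Theorem 3) & pigeonhole argument on prefixes (Lemma~\ref{lem:short})\\
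Plurality & layered network (Theorem 3) & degree bounds\\
Veto & case distinction and second network (Theorem 7) & the same bounds, reversed\\
\bottomrule
\end{tabular}
\end{table}

Some form of weighted matching has to remain, because plurality bribery contains the assignment problem. Let $(a_{ij})$ be a nonnegative integer $q\times q$ matrix and $B\in\mathbb{N}$ a bound. Take $q+1$ independent issues, view candidates as sets of issues, and put $p=\{X_{q+1}\}$ and $\beta=q(B+1)+B$. Two voters, all of whose flips cost more than $\beta$, name $p$ and~$\emptyset$. Another $q$ voters name $\emptyset$. For the $i$-th of them, flipping $X_j$ costs $B+1+a_{ij}$ if $j\le q$, and more than $\beta$ if $j=q+1$. Then $p$ wins exactly when these $q$ voters move to distinct nonempty sets. The budget pays for at most $q$ flips, so this is possible if and only if the matrix has an assignment of cost at most~$B$.

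The argument relies on each voter naming a single candidate and on all voters having equal weight. It does not address $k$-approval for other values of $k$, the sequential majority rule, or the weighted variants studied in~\cite{DK}.

\begin{thebibliography}{9}

\bibitem{BBDHP}
C.~Boutilier, R.~I. Brafman, C.~Domshlak, H.~H. Hoos, and D.~Poole.
\newblock CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements.
\newblock {\em J. Artif. Intell. Res.}, 21:135--191, 2004.

\bibitem{DK}
B.~Dorn and D.~Kr\"uger.
\newblock On the hardness of bribery variants in voting with CP-nets.
\newblock {\em Ann. Math. Artif. Intell.}, 77(3--4):251--279, 2016. arXiv:1410.5186.

\bibitem{DKS}
B.~Dorn, D.~Kr\"uger, and P.~Scharpfenecker.
\newblock Often harder than in the constructive case: Destructive bribery in CP-nets.
\newblock arXiv:1509.08628, 2015.

\bibitem{Fal}
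P.~Faliszewski.
\newblock Nonuniform bribery.
\newblock In {\em Proceedings of AAMAS 2008}, pages 1569--1572. arXiv:0711.4924.

\bibitem{FHH}
P.~Faliszewski, E.~Hemaspaandra, and L.~A. Hemaspaandra.
\newblock How hard is bribery in elections?
\newblock {\em J. Artif. Intell. Res.}, 35:485--532, 2009.

\bibitem{Law}
E.~L. Lawler.
\newblock A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem.
\newblock {\em Management Science}, 18(7):401--405, 1972.

\bibitem{MPRV}
N.~Mattei, M.~S. Pini, F.~Rossi, and K.~B. Venable.
\newblock Bribery in voting with CP-nets.
\newblock {\em Ann. Math. Artif. Intell.}, 68(1--3):135--160, 2013.

\bibitem{MVC}
C.~Meister, T.~Vieira, and R.~Cotterell.
\newblock Best-first beam search.
\newblock arXiv:2007.03909, 2020.

\bibitem{Sch}
A.~Schrijver.
\newblock {\em Combinatorial Optimization: Polyhedra and Efficiency}.
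\newblock Springer, 2003.

\end{thebibliography}
\end{document}
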